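# Exact Locally $D$-optimal Designs on the $k$-dimensional Ball

Claude

*Autonomous unpublished manuscript*

### the two-orbit structure for logit and probit models at a fixed sample size

*Abstract:* Radloff and Schwabe showed that approximate locally $D$-optimal designs for logit and probit regression on the $k$-dimensional ball are concentrated on two parallel orbits. We ask whether the same holds for the best design with exactly $N$ runs. The answer depends on divisibility. For $k\ge3$ and $N\ge45(k+1)$ the two-orbit structure holds for all parameters with non-zero slope if and only if $k+1$ divides $N$, and in this case we construct the exact optimum. At a fixed parameter it holds for all sufficiently large $N$. For $N=k+1$ every optimal design consists of two orbits and at most one extra point between them. In the logit model there are parameters which require this extra point in every dimension $k\ge2$.

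## 1. Introduction

We consider multiple regression on the unit ball $\mathbb B_k$, $k\ge2$, with $f(x)=(1,x_1,\dots,x_k)^\top$ and elemental information matrix
$$M(x,\beta)=\lambda\big(f(x)^\top\beta\big)f(x)f(x)^\top .$$
The slope vector is assumed to be non-zero. After a rotation the linear predictor is $z=\beta_0+\beta_1x_1$ with $\beta_1>0$. We call $z$ the *level* of $x$. An *orbit* consists of all points of the unit sphere with a given level. The two poles count as orbits.

Throughout, the intensity function $\lambda$ satisfies the following condition.

**(A)** The function $u=1/\lambda$ is positive and three times continuously differentiable, $u''>0$, and both $u'(z)$ and $u'''(z)$ have the sign of $z$.

This is a smooth version of the conditions (A1), (A2′) and (A3′) of Radloff and Schwabe (2018b), with the mode placed at $0$. Their result is our starting point.

**Theorem 1** (Radloff and Schwabe, 2018b). *In the logit and probit models the approximate locally $D$-optimal design is concentrated on exactly two orbits.*

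The optimal weights of the orbits are usually not multiples of $1/N$. Radloff and Schwabe (2018b) rounded them in an example and computed the efficiency. Radloff and Schwabe (2023) constructed two-orbit designs with $k+1$ points. These are optimal for special parameter values and numerically very efficient otherwise. They left open whether moving points off the two orbits can do better. For general $N$ the structure of the exact optimum does not seem to have been considered.

For polynomial regression on an interval, the exact optimality of rounded designs was studied by Salaevskii (1966), Gaffke and Krafft (1982) and Gaffke (1987). On the ball both the weights and the positions vary with $\beta$. Moreover, the sensitivity function becomes flat as $\beta_1\to0$, so perturbation of the approximate optimum gives no bound on $N$ that is uniform in $\beta$.

Section 2 gives a checkable criterion for exact optimality. Section 3 proves the divisibility theorem, and Section 4 answers the question for $k+1$ points.

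## 2. Model Description, Exact Designs, and Marginal Bound

**Notation.** Put $p=k+1$, $g=u'/u$, $I=[\beta_0-\beta_1,\beta_0+\beta_1]$ and $R(z)=1-(z-\beta_0)^2/\beta_1^2$. With $y=(x_2,\dots,x_k)$ the ball is $\{(z,y):z\in I,\ |y|^2\le R(z)\}$. We use the regressors $(1,z,y)$, which changes all determinants by a common factor. An *exact design of size $N$* gives weight $1/N$ to each of $N$ points, not necessarily distinct. It is *$D$-optimal* if it maximizes $\det M$ among all such designs on the ball.

For a marginal design $\xi$ on $I$ let
$$B=\int\lambda(z)\,(1,z)^\top(1,z)\,\mathrm d\xi,\qquad S=\int\lambda R\,\mathrm d\xi,\qquad L(\xi)=\log\det B+(k-1)\log S .$$
By Fischer's inequality and the inequality of arithmetic and geometric means, every regular design with marginal $\xi$ satisfies
$$\log\det M\le L(\xi)-(k-1)\log(k-1). \tag{2.1}$$
Equality holds if and only if the design lies on the sphere and $M=\operatorname{diag}\big(B,\frac S{k-1}\mathbb I_{k-1}\big)$.

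Since $S$ is linear in $B$, the criterion $L$ is strictly concave in $B$. Its derivative at $\xi$ in the direction of $\xi'$ is $\int\psi\,\mathrm d\xi'-p$, with the sensitivity function
$$\psi=\lambda P,\qquad P(z)=(1,z)B^{-1}(1,z)^\top+\frac{k-1}S\,R(z).$$
If $\xi$ has weights $w_j$ at the levels $z_j$, we write
$$\nu_j=w_j\lambda(z_j),\qquad \alpha_j=(k-1)\,\nu_jR(z_j)/S ,$$
so that $\sum_j\alpha_j=k-1$. For two levels with distance $d=z_2-z_1$ we have
$$P(z)=\frac{(z-z_2)^2}{\nu_1d^2}+\frac{(z-z_1)^2}{\nu_2d^2}+\frac{k-1}S\,R(z),\qquad w_j\psi(z_j)=1+\alpha_j. \tag{2.2}$$

For approximate designs it suffices to count the global maxima of $\psi$, as in Konstantinou et al. (2014) and Radloff and Schwabe (2018a,b). For exact designs we need all critical points.

**Lemma 1.** *Let $P$ be any polynomial of degree at most $2$ which is positive on $I$, and let $\psi=\lambda P$.*

*a) $\psi$ has at most two local maximum points on $I$, end points included.*

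*b) $\psi'$ has at most three zeros in $I$. If there are three, the outer ones are local maximum points and $\psi''>0$ at the middle one.*

*c) If $\psi''\le0$ at two zeros of $\psi'$ in $I$, then one of them is negative, the other is positive, and $P''>0$.*

*Proof.* At a zero of $\psi'$ we have $u\psi''=P''-\psi u''$. If $P''\le0$, every critical point is a strict local maximum. Then there is at most one, and all claims hold.

Let $P''>0$. By reflection we may assume that the vertex $v$ of $P$ satisfies $v\ge0$. For $z\neq0$ put $E=P'u/u'-P$, and put $H=P''u'-P'u''$. Then
$$u^2\psi'=u'E,\qquad E'=uH/u'^2,\qquad H'=-P'u''',\qquad H(0)=-P'(0)u''(0)\ge0 .$$
Thus $H$ is strictly decreasing on $(-\infty,0)$ and on $(v,\infty)$. On $(-\infty,0)$ we get $E'>0$. So $\psi'$ has at most one negative zero, and $\psi''<0$ there.

If $v>0$, then $\psi'<0$ on $I\cap[0,v]$. On $(v,\infty)$ the function $E$ has at most two zeros. If there are two, then $E'>0$ at the first and $E'<0$ at the second.

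If $v=0$, then $\psi'(0)=0$ and $E'<0$ on $(0,\infty)$. The limit $E(0)=P''u(0)/u''(0)-P(0)$ is the strict maximum of $E$ and has the sign of $\psi''(0)$. Any further zero of $\psi'$ therefore forces $\psi''(0)>0$.

In both cases the signs of $\psi'$ on $I$ form a subsequence of $+,-,+,-$. The three claims follow. ∎

The next lemma discretizes several orbits jointly. It adapts the trigonometric construction of spherical 2-designs, see Mimura (1990).

**Lemma 2.** *Let $k\ge3$, and let $\xi$ have weights $n_j/N$ and finite $L(\xi)$. If $n_j\ge\alpha_j+8$ for all $j$, then an exact design of size $N$ with marginal $\xi$ attains equality in (2.1). For $k=3$ the condition $n_j\ge3$ suffices.*

*Proof.* Split $\mathbb R^{k-1}$ into orthogonal blocks of dimensions $d_l=2$, except for one block of dimension $3$ if $k$ is even. Partition $[0,k-1]$ once into consecutive intervals of lengths $d_l$ and once into consecutive intervals of lengths $\alpha_j$. Let $\alpha_{jl}$ be the length of the overlap.

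For each $j$, assign a curve $c_{jl}$ of unit vectors to every block with $\alpha_{jl}>0$. In the three-dimensional block use the tennis-ball curve
$$\big(s\cos\theta+t\cos3\theta,\ \ s\sin\theta-t\sin3\theta,\ \ 2\sqrt{st}\,\sin2\theta\big),\qquad s+t=1,\quad st=\tfrac16 .$$
In the planes use $(\cos m\theta,\sin m\theta)$, each time with the smallest positive integer frequency $m$ not yet used for this $j$. Place the runs of level $z_j$ at
$$y_{ji}=\sqrt{R(z_j)/\alpha_j}\ \bigoplus_l\sqrt{\alpha_{jl}}\;c_{jl}(2\pi i/n_j),\qquad i=1,\dots,n_j,$$
with $y_{ji}=0$ if $\alpha_j=0$. These points lie on the sphere.

The blocks used by level $j$ have total dimension less than $\alpha_j+5$. So twice the largest frequency is less than $\alpha_j+8\le n_j$. For $k=3$ only the frequency $1$ occurs. By discrete orthogonality the $y_{ji}$ of one level have mean zero and a block-diagonal second moment matrix with blocks $R(z_j)\alpha_{jl}(\alpha_jd_l)^{-1}\mathbb I_{d_l}$. Summation with the weights $\nu_j$ gives $\frac S{k-1}\mathbb I_{k-1}$. ∎

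By strict concavity and Lemma 1a), $L$ has a unique maximizer $\xi^*$. It has two levels $z_1^*<z_2^*$ with weights $w^*$ and $1-w^*$, and $\psi<p$ elsewhere. Formula (2.2) shows that $1/p\le w^*\le k/p$. With $Q=\lambda R$, the value of $L$ for a general two-point marginal is
$$F(z_1,z_2;w)=\log\big[w(1-w)\lambda(z_1)\lambda(z_2)(z_2-z_1)^2\big]+(k-1)\log\big[wQ(z_1)+(1-w)Q(z_2)\big].$$
We are interested in the following property of the pair $(N,\beta)$.

**(R)** Every exact $D$-optimal design of size $N$ is concentrated on two orbits $z_1<z_2$, with $n\in\{\lfloor Nw^*\rfloor,\lceil Nw^*\rceil\}$ runs on the lower one. The triple $(z_1,z_2,n)$ maximizes $F(z_1,z_2;n/N)$, and the construction of Lemma 2 turns it into an exact $D$-optimal design.

To establish (R) we fix a cut point $c\in(z_1^*,z_2^*)$. Let $\Xi_w$ be the set of marginals $w\xi^-+(1-w)\xi^+$, where $\xi^-$ lives on $I\cap(-\infty,c]$ and $\xi^+$ on $I\cap[c,\infty)$.

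For $0<w<1$ all maximizers of $L$ in $\Xi_w$ share one matrix $B$ and hence one sensitivity function $\psi_w$. By compactness and uniqueness, both depend continuously on $w$. Let $h_1$ and $h_2$ be the maxima of $\psi_w$ on the two parts of $I$. A design in $\Xi_w$ is a maximizer if and only if $\xi^-$ and $\xi^+$ are supported where its sensitivity function is largest on the respective part. We call $w$ *separating* if
$$\psi_w(c)<\min(h_1,h_2).$$

**Lemma 3.** *The separating weights form an open set which contains $w^*$. For such $w$ the maximizer $\xi_w$ in $\Xi_w$ is unique and has two levels $z_1<c<z_2$, which are continuous in $w$.*

*If $n/N$ is separating and $\xi_{n/N}$ satisfies the condition of Lemma 2 for both $n=\lfloor Nw^*\rfloor$ and $n=\lceil Nw^*\rceil$, then (R) holds. In particular, for $k\ge3$ and fixed $\beta$, (R) holds for all sufficiently large $N$.*

*Proof.* Clearly $w^*$ is separating, and openness follows from continuity. For separating $w$, the points where $h_1$ and $h_2$ are attained are local maximum points on $I$. By Lemma 1a) there is exactly one on each side of $c$. This proves the first part.

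The function $\Lambda(w)=\max_{\Xi_w}L$ is concave and has the unique maximizer $w^*$. Its maximum over the multiples of $1/N$ is therefore attained only among the two roundings of $w^*$. The marginal of any exact design belongs to $\Xi_{n/N}$, where $n$ counts the runs below $c$. Now (2.1) and Lemma 2 give (R). For fixed $\beta$ and $N\to\infty$ both roundings tend to $w^*$, while $n_j\to\infty$ and $\alpha_j\le k-1$. ∎

The criterion is easy to check. Suppose that $z_1<c<z_2$ is an interior stationary point of $F(\cdot,\cdot;w)$ and that its sensitivity function satisfies $\psi(c)<\min_j\psi(z_j)$. Then $\psi'$ has a third zero between $z_1$ and $z_2$, and Lemma 1 shows that $w$ is separating.

As a numerical illustration take the logit model with $k=3$, $\beta_0=0$, $\beta_1=1$ and $N=9$. For $w=4/9$ we get $z_1\approx-0.5878$ and $z_2\approx0.4580$, with
$$\psi(z_1)\approx4.0076,\qquad\psi(z_2)\approx3.9939,\qquad\psi(0)\approx3.9934 .$$
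The weight $5/9$ gives the mirror image. So a square on the lower orbit and a regular pentagon on the upper orbit form a best design with nine runs.

## 3. Logit and probit model

In both models $u(z)=U(z^2)$, where
$$U_{\rm logit}(s)=2+2\cosh\sqrt s,\qquad U_{\rm probit}(s)=2\int_0^1\frac{e^{s(1-t^2)/2}}{1+t^2}\,\mathrm dt .$$
The second formula follows from $u=\Phi(1-\Phi)/\phi^2$ and the identity
$$\Phi(z)(1-\Phi(z))=\frac1\pi\int_0^1\frac{e^{-z^2(1+t^2)/2}}{1+t^2}\,\mathrm dt$$
of Owen (1956), which can be verified by differentiation. Both functions $U$ have positive Taylor coefficients. Hence (A) holds and $u'''$ is strictly increasing.

For the logit model $g(z)=\tanh(z/2)$, and comparison of coefficients gives $U'''\le U''/10$ on $[0,\infty)$. For the probit model $U'''\le U''/2$. Here $U$ is log-convex, so $g(z)=2zU'(z^2)/U(z^2)$ is increasing and $g(z)\ge2(1-2/\pi)z\ge0.726\,z$ for $z\ge0$. Thus in both models $g$ is increasing, and with $\kappa=1/10$ or $\kappa=1/2$, respectively,
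$$0\le U'''\le\kappa U'',\qquad\text{and}\qquad a\,g(a)\le0.725\ \Longrightarrow\ \kappa a^2\le\tfrac12 . \tag{3.1}$$

**Theorem 2.** *Consider the logit or probit model with $k\ge3$ and $N\ge45(k+1)$.*

*a) If $k+1$ divides $N$, then (R) holds for all $\beta_0$ and all $\beta_1>0$. More generally, (R) holds whenever*
$$\frac N{k+1}\le\lfloor Nw^*\rfloor\le\lceil Nw^*\rceil\le\frac{kN}{k+1}. \tag{3.2}$$

*b) If $k+1$ does not divide $N$, then for every $\beta_0\neq0$ and all sufficiently small $\beta_1>0$ no exact $D$-optimal design of size $N$ is concentrated on two orbits.*

*Proof of a).* If $p$ divides $N$, then (3.2) follows from $1/p\le w^*\le k/p$. So assume (3.2). Both roundings then have $n_1,n_2\ge45$. If $Nw^*$ is an integer, then $\alpha_j=pn_j/N-1$ and Lemma 3 applies at once.

Otherwise $1/p<w^*<k/p$. By (2.2) both values $\alpha_j^*$ of $\xi^*$ are positive, so both levels are interior. They are double zeros of $u-P/p$, and integration by parts gives
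$$\int_{z_1^*}^{z_2^*}u'''(z)(z-z_1^*)(z_2^*-z)\,\mathrm dz=0 .$$
As $u'''$ is odd and strictly increasing, $z_1^*=-z_2^*$. This symmetry is also found in Radloff and Schwabe (2023). We take $c=0$. By reflection it is enough to treat $w_0=\lfloor Nw^*\rfloor/N$.

For a two-point marginal write $z_1=-a$, $z_2=b$ and
$$d=a+b,\qquad\delta=\frac{a-b}d,\qquad e_1=2-d\,g(a),\qquad e_2=2-d\,g(b).$$
Call $w\in[w_0,w^*]$ *good* if it is separating, both levels of $\xi_w$ are interior, and $|\delta|<1/20$. The good weights form a relatively open set which contains $w^*$. Suppose that $w_0\le\bar w<w^*$ and that all weights in $(\bar w,w^*]$ are good. We show in four steps that $\bar w$ is good. It then follows that $w_0$ is good.

*Step 1: For good $w$ we have $e_1,e_2\ge0.62$.*

We use $\psi'(z_1)=0$, then (2.2), and then the concavity of $R$:
$$e_1P(z_1)=2P(z_1)+d\,P'(z_1)=\frac{k-1}S\big(2R(z_1)+d\,R'(z_1)\big)\ge\frac{k-1}S\big(R(z_1)+R(z_2)\big).$$
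The last expression equals $\alpha_1/\nu_1+\alpha_2/\nu_2$, and $P(z_1)=(1+\alpha_1)/\nu_1$. Let $\vartheta\le1$ be the smaller of $u(a)/u(b)$ and $u(b)/u(a)$. Since $1/p\le w\le k/p$, both $\nu_1/\nu_2$ and $\nu_2/\nu_1$ are at least $\vartheta/k$. With $\alpha_1+\alpha_2=k-1$ we obtain
$$e_1\ge\frac{\alpha_1+\alpha_2\vartheta/k}{1+\alpha_1}\ge\frac{k-1}k\,\vartheta\ge\frac23\,\vartheta ,$$
and likewise for $e_2$. Moreover
$$-\log\vartheta\le|a-b|\,g(\max(a,b))=|\delta|\,(2-\min_je_j).$$
Positivity of the $e_j$ first gives $e_j\ge\frac23\exp(-0.1)>0.6$. Inserting this gives $e_j\ge\frac23\exp(-0.07)>0.62$.

*Step 2: Motion of the levels.*

Put $\omega=\log\frac w{1-w}$, and denote the partial derivatives of $F$ with respect to $z_1,z_2,\omega$ by subscripts. Then $F_j=w_j\psi'(z_j)$. At a good $w$ the equations $F_1=F_2=0$ read
$$\alpha_1\frac{Q'(z_1)}{Q(z_1)}=\frac{e_1}d,\qquad\alpha_2\frac{Q'(z_2)}{Q(z_2)}=-\frac{e_2}d. \tag{3.3}$$
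Consequently
$$F_{1\omega}=\frac{\alpha_2e_1}{(k-1)d}>0,\qquad F_{2\omega}=\frac{\alpha_1e_2}{(k-1)d}>0,\qquad F_{12}=\frac2{d^2}+\frac{e_1e_2}{(k-1)d^2}>0 .$$

We compare the true motion with one that only rescales $B$. Let $\pi_j=\nu_j/(\nu_1+\nu_2)$ and $\bar z=\pi_1z_1+\pi_2z_2$. Move the levels to
$$\bar z-d\,\pi_2\exp(-\varepsilon)\quad\text{and}\quad\bar z+d\,\pi_1\exp(\varepsilon),$$
and choose the weights so that $\nu_1/\nu_2$ is multiplied by $\exp(2\varepsilon)$. The mean and variance of the normalized measure $\nu$ remain fixed. Hence $B$ and $\psi$ change only by scalar factors.

At $\varepsilon=0$ the levels have velocity $r=(d\,\pi_2,\,d\,\pi_1)^\top$. Since $\omega=\log\big(\nu_1u(z_1)/(\nu_2u(z_2))\big)$, its velocity is $\bar e=\pi_2e_1+\pi_1e_2\ge0.62$. Differentiation of $F_j=w_j\psi'(z_j)$ along this curve gives
$$F_{j1}r_1+F_{j2}r_2+\bar e\,F_{j\omega}=w_j\psi''(z_j)\,r_j\le0 .$$

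So the matrix $G=-(F_{jl})_{j,l=1,2}$ has negative off-diagonal entries and satisfies $Gr\ge\bar e\,(F_{1\omega},F_{2\omega})^\top>0$ componentwise. Such a matrix is invertible, and its inverse has positive entries. The implicit function theorem yields
$$0<\frac{\mathrm dz_j}{\mathrm d\omega}\le\frac{r_j}{\bar e},\qquad j=1,2 .$$

As $w$ decreases from $w^*$, therefore, $a$ increases, $b$ decreases, and $\delta$ increases from $0$. More precisely,
$$-\frac{\mathrm d\delta}{\mathrm d\omega}\le\frac{2(b\pi_2+a\pi_1)}{d\,\bar e}\le\frac{1+\delta}{0.62}.$$
On $[w_0,w^*]$ the variable $\omega$ changes by at most $p^2/(kN)\le4/135$. Hence $\log(1+\delta)<0.0478$ and $0\le\delta<0.049$ on $(\bar w,w^*]$.

By (3.3) the ratio $\alpha_1/\alpha_2=\exp(\omega)Q(z_1)/Q(z_2)$ increases with $\omega$. So $\alpha_1\le\alpha_1^*$ and $\alpha_2\ge\alpha_2^*$.

*Step 3: The levels at $\bar w$ are interior.*

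As $w\downarrow\bar w$ the levels converge monotonically. The limit is a maximizer in $\Xi_{\bar w}$ with $a\ge b>0$, $\delta\le0.049$, $e_1\ge0.62$ and $\alpha_2>0$. Since $L(\xi^*)>\Lambda(\bar w)$, concavity gives
$$w^*h_1+(1-w^*)h_2\ge\int\psi_{\bar w}\,\mathrm d\xi^*>p=\bar wh_1+(1-\bar w)h_2 .$$
Thus $h_1>p>h_2$. By (2.2) and (3.2) we get $1+\alpha_1=\bar wh_1>p\,w_0\ge1$. So $\alpha_1>0$, and neither level is a pole.

*Step 4: The weight $\bar w$ is separating.*

Otherwise $\psi(0)=\psi(b)=h_2$, where $\psi=\psi_{\bar w}$. Taylor's formula gives
$$u(z)=U(b^2)+U'(b^2)(z^2-b^2)+(z^2-b^2)^2\,W(z^2),$$
with
$$W(s)=\int_0^1(1-t)\,U''\big(b^2+t(s-b^2)\big)\,\mathrm dt .$$
The function $P/h_2-u$ has a double zero at $b$ and vanishes at $0$. Therefore
$$P(z)/h_2-u(z)=(z-b)^2\big[b^2W(0)-(z+b)^2W(z^2)\big].$$
Its quotient by $u$ is stationary at $z=-a$. This condition can be written as
$$e_1\left[\frac{(1-\delta)^2}4\,\frac{W(0)}{W(a^2)}-\delta^2\right]=2\delta+2\delta^2\,a\,d\,\frac{W'(a^2)}{W(a^2)}. \tag{3.4}$$

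We have $a\,g(a)=\frac12(1+\delta)(2-e_1)\le0.725$, so $\kappa a^2\le\frac12$ by (3.1). For $0\le s\le a^2$ the integrand $\varphi(t)$ of $W(s)$ is decreasing, because $(\log\varphi)'\le-1+\kappa a^2$. Hence
$$W'(s)\le\kappa\int_0^1t\,\varphi(t)\,\mathrm dt\le\frac\kappa2\,W(s).$$
It follows that $W(0)/W(a^2)\ge\exp(-1/4)$ and $a\,d\,W'(a^2)/W(a^2)\le\frac12$. With $\delta\le0.05$, the left side of (3.4) exceeds $0.107$ and the right side is at most $0.1025$. This is a contradiction.

So $w_0$ is good. By Steps 2 and 3 the marginal $\xi_{w_0}$ satisfies $1+\alpha_1\le pw^*<p(n_1+1)/N$ and $1+\alpha_2<pn_2/N$. Thus $\alpha_j<n_j/45$, which implies $n_j\ge\alpha_j+8$. Lemma 3 completes the proof. ∎

*Proof of b).* Suppose that there are optimal two-orbit designs along a sequence $\beta_1\to0$. We may assume that they converge in the coordinates $x$ and have fixed numbers of runs $n_1,n_2$. The limit is an exact $D$-optimal design for constant intensity.

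For constant intensity the unique optimal information matrix of approximate designs is proportional to $\operatorname{diag}(1,\frac1k,\dots,\frac1k)$, see Pukelsheim (1993, Section 15.12). A two-point marginal of $x_1$ has mean $0$ and variance $1/k$ exactly if its points are
$$-\sqrt{n_2/(kn_1)}\quad\text{and}\quad\sqrt{n_1/(kn_2)}. \tag{3.5}$$
In this case $\alpha_j=pn_j/N-1$. Lemma 2 does not use (A). Applied with group sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$, it shows that the optimal matrix is attained with $N$ runs. So our limit design attains it too, and its marginal is given by (3.5).

The points (3.5) lie in $[-1,1]$, which means $n_j\ge N/p\ge45$. Since $p$ does not divide $N$, we even have $n_j>N/p$, so both points are interior.

Fix a small $\beta_1$ in the sequence. Since $\lfloor n_j/2\rfloor\ge n_j/45+8$, Lemma 2 applies to every marginal obtained by moving the levels slightly, or by splitting one level into nearby groups of $m=\lfloor n_j/2\rfloor$ and $m'=\lceil n_j/2\rceil$ runs. By (2.1) and optimality, none of these changes can increase $L$.

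Moving the levels gives $\psi'(z_j)=0$. Displacing the two groups by $\varepsilon/m$ and $-\varepsilon/m'$ changes $B$ only by $O(\varepsilon^2)$. It therefore changes $L$ by
$$\frac{\psi''(z_j)}{2N}\Big(\frac1m+\frac1{m'}\Big)\varepsilon^2+o(\varepsilon^2).$$
Hence $\psi''(z_j)\le0$ for $j=1,2$. But for $\beta_1<|\beta_0|$ both levels have the same sign. This contradicts Lemma 1c). ∎

## 4. Minimal sample size

Now let $N=k+1$. On $k+1$ support points equal weights are $D$-optimal, so this section also describes the best minimally supported approximate designs.

**Theorem 3.** *Let $k\ge2$ and let (A) hold. Every exact $D$-optimal design of size $k+1$ lies on the sphere and has one of three forms.*

*a) It consists of a pole and a regular simplex with $k$ vertices on one orbit.*

*b) It consists of two regular simplices on two orbits, with at least two vertices each. They are centred on the $x_1$-axis, and their $y$-components span orthogonal subspaces.*

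*c) It consists of two regular simplices on two orbits, where a simplex may be a single point, and exactly one further point whose level lies strictly between.*

*Up to an orthogonal transformation of $y$, the design is determined by its levels and their multiplicities.*

*Proof.* Let $X=(Z,Y)$ be the square matrix with rows $(1,z_i,y_i^\top)$, where $Z$ consists of the first two columns. We maximize $(\det X)^2\prod_i\lambda(z_i)$. Let $\ell_i$ be the affine function which equals $1$ at the $i$-th point and $0$ at the others. By optimality, the $i$-th point maximizes $\lambda\ell_i^2$ over the ball.

Suppose first that $k$ points share a level $\bar z$. They span a simplex of maximal volume in this section of the ball, which is regular and inscribed. The determinant does not depend on the component $y_*$ of the remaining point $(z_*,y_*)$. For the $k$ points we have
$$\ell_j(z,y)=\frac{1-\theta}k+\frac{k-1}{kR(\bar z)}\langle y_j,\,y-\theta y_*\rangle,\qquad\theta=\frac{z-\bar z}{z_*-\bar z}.$$
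Stationarity of $\lambda\ell_j^2$ along the meridian through the $j$-th point shows that $\langle y_j,y_*\rangle$ does not depend on $j$. Hence $y_*=0$. If $z_*$ were interior, we could choose $y_*\ne0$ without losing optimality. So the remaining point is a pole, and we have form a).

Otherwise no $\ell_i$ is a function of $z$ alone, that is, $\nabla_y\ell_i\neq0$. Then no point is a pole, since leaving a pole changes $y$ to first order and $z$ only to second order. Maximization within each section gives $|y_i|^2=R(z_i)$ and $\nabla_y\ell_i=\mu_iy_i$ with $\mu_i>0$.

Put $D=\operatorname{diag}(\mu_i)$. The last $k-1$ rows of $X^{-1}$ are $Y^\top D$, so $Y^\top DZ=0$ and $Y^\top DY=\mathbb I_{k-1}$. With $K(z,z')=(1,z)(Z^\top DZ)^{-1}(1,z')^\top$ this implies
$$YY^\top=D^{-1}-Z(Z^\top DZ)^{-1}Z^\top,\qquad\ell_i(z,y)=\mu_i\big(K(z_i,z)+\langle y_i,y\rangle\big). \tag{4.1}$$

For the rest of this section let $P(z)=K(z,z)+R(z)$ and $\psi=\lambda P$. By (4.1) we have $\mu_i=1/P(z_i)$, and the derivative of $\ell_i$ along the meridian at the $i$-th point is $P'(z_i)/(2P(z_i))$. Thus
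$$\psi'(z_i)=0\quad\text{for all }i .$$

We claim that $\psi''\le0$ at every level which carries at least two points. Consider
$$J(z,\mu)=\log\det(Z^\top DZ)+\sum_i\big(\mu_iR(z_i)-\log\mu_i\big)-(k-1).$$
By the Cauchy–Binet formula the first term is convex in the variables $\log\mu_i$. Since $R(z_i)>0$, the Hessian of $J$ in these variables is positive definite. The equations $\partial J/\partial\mu_i=0$ are exactly $\mu_i=1/P(z_i)$. So $\mu$ is determined by the levels and extends smoothly to nearby levels.

For nearby levels, the right side of the first equation in (4.1) is positive semidefinite of rank $k-1$ and has diagonal entries $R(z_i)$. Factorizing it gives a design on the sphere. Since $\sum_i\mu_iK(z_i,z_i)=2$, we have $\sum_i\mu_iR(z_i)=k-1$, and this design satisfies
$$(\det X)^2=\det(Z^\top DZ)\Big/\prod_i\mu_i=\exp J .$$
Moreover $\partial J/\partial z_i=P'(z_i)/P(z_i)$.

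Now move two points of a common level $\bar z$ to $\bar z\pm\varepsilon$, and let $\psi_\varepsilon$ be the corresponding function. The derivative of $\log\det M$ with respect to $\varepsilon$ is
$$(\log\psi_\varepsilon)'(\bar z+\varepsilon)-(\log\psi_\varepsilon)'(\bar z-\varepsilon)=2\varepsilon\,\psi''(\bar z)/\psi(\bar z)+o(\varepsilon).$$
Optimality proves the claim.

By Lemma 1b) there are at most three levels, and a middle level carries only one point. By (4.1) any two points of the same level have squared distance $2/\mu_i$, so each level carries a regular simplex. If there are only two levels, then $K$ vanishes between them, and $Y^\top DZ=0$ shows that both simplices are centred. This is form b). Finally, (4.1) determines $Y$ up to an orthogonal transformation. ∎

So for each choice of multiplicities at most three real variables remain, whatever the dimension. The forms a) and b) are the designs studied by Radloff and Schwabe (2018a, 2023). The next theorem shows that they are not sufficient.

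**Theorem 4.** *Consider the logit model with $k\ge2$. Let $z_0=3$ for $k=2$, $z_0=1.55$ for $3\le k\le8$, and $z_0=1.43$ for $k\ge9$. If $\beta_0=z_0-\beta_1$ and $\beta_1$ is sufficiently large, then every exact $D$-optimal design of size $k+1$ has form c).*

*Proof.* Multiply $y$ by $\sqrt{\beta_1/2}$. As $\beta_1\to\infty$ the design regions increase, and their union is dense in the paraboloid $|y|^2\le z_0-z$. The criterion is continuous and vanishes at infinity. So the optimal designs stay bounded, and their limit points are optimal on the paraboloid. The proof of Theorem 3 applies there with $R(z)=z_0-z$. A limit of two-level designs has at most two levels. It therefore suffices to exclude a) and b) on the paraboloid.

Recall that $g(z)=\tanh(z/2)$. For $k\ge3$ we use the following values.

| $k$ | $z_0$ | $a_0$ | $g(z_0)$ | $(z_0+a_0)\,g(a_0)$ | $2g(\frac{a_0}2)+\frac1{z_0-a_0/2}-\frac4{3a_0}$ |
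|---|---|---|---|---|---|
| $3,\dots,8$ | $1.55$ | $0.96$ | $0.6498\ldots$ | $1.1200\ldots$ | $0.016\ldots$ |
| $\ge9$ | $1.43$ | $0.91$ | $0.6138\ldots$ | $0.9968\ldots$ | $0.007\ldots$ |

By monotonicity, for $a>0$,
$$(z_0+a)\,g(a)\ge1+\tfrac1k\quad\Longrightarrow\quad a>a_0. \tag{4.2}$$

*Exclusion of form a).* Let the orbit have level $-a$ and put $\rho=z_0+a$. The determinant is proportional to $\rho^{k+1}\lambda(a)^k$. Optimality gives $\rho\,g(a)=1+1/k$, so $a>0$.

For $k=2$, lowering the pole to the level $z_0-\rho\varepsilon^2$ changes $\log\det M$ by $(\rho\,g(z_0)-2)\varepsilon^2+O(\varepsilon^4)$. This is an improvement, because $3g(3)>2$.

For $k\ge3$ use the height $(z_0-z)/\rho$ and divide $y$ by $\sqrt\rho$. Put $m=k-1$ and
$$\sigma=\sqrt{1+mt},\qquad\eta=1-t,\qquad\zeta=-\frac{1+(m/2-1)t}m .$$
Fix a unit vector $\mathbf e\in\mathbb R^{k-1}$. Take one point at height $\varepsilon^2$ with $y=\varepsilon\mathbf e$, and one at height $\sigma^2$ with $y=\sigma\mathbf e$. At height $\eta$ take a regular simplex with $k-1$ vertices, orthogonal to $\mathbf e$, with centre $\zeta\mathbf e$ and radius $\sqrt{\eta-\zeta^2}$. For $\varepsilon=t=0$ this is the design of form a). In general
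$$(\det X)^2\propto(\sigma-\varepsilon)^2\big(\eta-(\sigma+\varepsilon)\zeta+\sigma\varepsilon\big)^2(\eta-\zeta^2)^{k-2}.$$

Up to third-order terms, the logarithm of this expression changes by
$$-2\varepsilon^2+2mt\varepsilon-\tfrac12km(1+k^{-2})\,t^2,$$
and $\sum_i\log\lambda(z_i)$ changes by $\rho\,g(z_0)\varepsilon^2-\frac12km\rho^2g'(a)\,t^2$. Put $\tau=m/k$. Using $g'=(1-g^2)/2$ and $\rho\,g(a)=1+1/k$, the total change is
$$-\big(2-\rho\,g(z_0)\big)\varepsilon^2+2mt\varepsilon-\tfrac14km(\rho^2+\tau^2)\,t^2 .$$
This quadratic form takes positive values if
$$\big(2-\rho\,g(z_0)\big)\big(\rho^2/\tau+\tau\big)<4. \tag{4.3}$$

The left side decreases in $\rho$ when $\rho\,g(z_0)\ge4/3$, which holds for $\rho\ge z_0+a_0$. By (4.2) it is at most its value at $\rho=z_0+a_0$ and the smallest $\tau$ in the respective range of $k$. This value is below $3.74$ in the first row, where $\tau=2/3$, and below $3.98$ in the second row, where $\tau=8/9$. So (4.3) holds, and form a) is not optimal.

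*Exclusion of form b).* This form requires $k\ge3$. By the proof of Theorem 3, $\psi'=0$ and $\psi''\le0$ at both levels. By Lemma 1c) the levels are $-a<0<b$, and $P''>0$. Put $d=a+b$. With $n_1,n_2\ge2$ points on the two levels, the determinant is proportional to
$$d^2\lambda(a)^{n_1}\lambda(b)^{n_2}(z_0+a)^{n_1-1}(z_0-b)^{n_2-1}.$$
Stationarity gives
$$n_1g(a)=\frac2d+\frac{n_1-1}{z_0+a},\qquad n_2\,g(b)+\frac{n_2-1}{z_0-b}=\frac2d .$$
Since $d<z_0+a$, the first equation and (4.2) yield $a>a_0$. If $b\ge a/2$, the second equation would give
$$2g(a_0/2)+\frac1{z_0-a_0/2}<\frac4{3a_0},$$
contrary to the table. Hence $a>2b$. The second equation also shows that $d\,g(b)<1$.

Let $v$ be the vertex of $P$ and put $\chi(z)=2z/g(z)-z^2$. The equations $P'/P=g$ at $-a$ and $b$ imply
$$\chi(b)-\chi(a)=2v\,\Theta,\qquad\Theta=\frac1{g(a)}+\frac1{g(b)}-d>0 .$$
The expansion $x\coth x=1+\sum_{j\ge1}2x^2/(x^2+\pi^2j^2)$ shows that $2z/g(z)$, as a function of $z^2$, starts at $4$ and has slope at most $1/3$. Therefore
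$$\chi(b)-\chi(a)\ge\tfrac23(a^2-b^2)\qquad\text{and}\qquad\Theta\le\frac2a+\frac2b .$$
It follows that
$$v\ge\frac{ab(a-b)}6>\frac{b^3}3\ge b-\tanh b .$$
Since $u''/u'=\coth$, we arrive at
$$u(b)\,\psi''(b)=P''\cdot\big(1-(b-v)\coth b\big)>0 .$$
This contradicts $\psi''(b)\le0$. ∎

## 5. Summary and Discussion

For $k\ge3$ and a fixed parameter, the two-orbit structure of the approximate optimum carries over to all large sample sizes. One rounds the number of runs per orbit, adjusts the two levels, and discretizes by Lemma 2. In the logit and probit models with $N\ge45(k+1)$, this procedure is optimal for all parameters exactly when $k+1$ divides $N$. Divisibility matters because an optimal pole carries the weight $1/(k+1)$. Condition (3.2) prevents rounding from pushing the weight of an orbit below this value.

For $N=k+1$, leaving the two orbits can improve the design in every dimension $k\ge2$, but never more than one point leaves them. By affine equivariance all results extend to ellipsoidal design regions.

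Several questions remain open. The constant $45$ has not been optimized, and for $k+1<N<45(k+1)$ we only have the criterion of Lemma 3. The case $k=2$ with $N>3$ is not covered, since an orbit then has only two points and Lemma 2 is not available. Theorem 4 is proved for the logit link only. Finally, Theorem 2b) excludes two orbits but does not identify the optimal design in that situation.
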